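# A Short Proof of the Optimality Conditions for Semilinear Elliptic Control Problems with Pointwise Gradient Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the optimality conditions of Casas and Fernández for the distributed control of a monotone semilinear Dirichlet problem with pointwise constraints on the gradient of the state. As in their theorem, the domain is of class $C^{1,1}$, the leading coefficients are Lipschitz, the controls lie in a convex subset of $L^r(\Omega)$ with $n<r<\infty$, and the gradient lies in a convex set with nonempty interior. We obtain the whole optimality system, including the measure-valued boundary condition of the adjoint state, without constructing a trace operator for the adjoint equation.

**Key Words.** Optimal control, Gradient constraints, Semilinear elliptic equations, Optimality conditions, Measure data.

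**AMS Classification.** 49K20, 35J61.

## 1. Introduction

Optimality conditions for semilinear elliptic equations with pointwise constraints on the gradient of the state go back to Bonnans and Casas [2]. Casas and Fernández [5, Theorem 4] completed them by identifying the adjoint equation: the interior part of the multiplier enters through its divergence, and the boundary part becomes a Dirichlet datum. Among later papers, [7], [14], and [16] treat linear state equations and take the adjoint equation in transposed form, while [6] adapts the scheme of [5] to an integral constraint. Kim, Lee, and Ok [11] obtain sharp regularity for equations of the adjoint type whose principal part is the Laplacian, again interpreting the boundary condition by a trace theorem. We know of no proof of the complete statement other than that of [5].

That proof has three preparatory parts. The state equation is solved by truncation and the theory of monotone operators. An abstract multiplier rule is taken from [4]. Finally, a trace operator is built on a space of very weak solutions. This last part is the longest, and it uses the dual of $C_0^1(\Omega)$, the surjectivity of the conormal derivative onto a fractional Sobolev space, and the density of $D(\Omega)$ in the kernel of that derivative.

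The present proof uses none of these results. The main simplification concerns the boundary condition. The theorem involves the trace of only one function, and Green's formula for that function is a rearrangement of the identity which defines it. So no existence theorem for traces is required. It suffices to know that Green's formula determines the trace, and one explicit sequence of test functions shows this. In addition, the state equation has to be solved only near the optimal control, and all assertions about the multipliers are read off a single inequality. The only result on elliptic equations that the proof needs is linear $W^{2,s}$ solvability, which [5] also uses.

The tools that remain are classical. The separation of linearized constraints comes from Dubovitskii and Milyutin [8] and underlies the rules in [1] and [4, Theorem 5.2]. The definition of the adjoint state by duality is the method of Stampacchia [15] and Lions and Magenes [12], applied to this problem in [5]. Formulas (4.1) and (4.2) below also appear in [5]. Test functions concentrating at the boundary are a familiar device for equations with measure data; see, for instance, [13].

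Section 2 formulates the problem and Section 3 states the optimality conditions. The adjoint equation is treated in Section 4, and the proof is completed in Section 5.

## 2. The Distributed Control Problem

Let $\Omega\subset R^n$, $n\ge2$, be a bounded open set whose boundary $\Gamma$ is of class $C^{1,1}$, and fix $r\in(n,\infty)$. The state equation is

$$
\begin{cases} Ay+\varphi(y)=u & \text{in }\Omega,\\ y=0 & \text{on }\Gamma,\end{cases}
\qquad
Ay=-\sum_{i,j=1}^n\partial_{x_j}(a_{ij}\,\partial_{x_i}y)+a_0y. \tag{2.1}
$$

Here $\varphi\in C^1(R)$ is nondecreasing, $a_{ij}\in C^{0,1}(\bar\Omega)$, $0\le a_0\in L^\infty(\Omega)$, and, for some $\kappa>0$,

$$
\sum_{i,j=1}^n a_{ij}(x)\xi_i\xi_j\ge\kappa|\xi|^2,\qquad\forall\xi\in R^n,\quad\forall x\in\bar\Omega .
$$

For $n<s<\infty$ put $Y_s=W^{2,s}(\Omega)\cap W_0^{1,s}(\Omega)$. This space is continuously embedded in $C^1(\bar\Omega)$. We use the following standard result [9, Theorem 9.15 and Lemma 9.17].

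**Theorem 1.** *If $n<s<\infty$ and $0\le c\in L^\infty(\Omega)$, then $A+c\colon Y_s\to L^s(\Omega)$ is an isomorphism.*

The result is stated in [9] for operators in nondivergence form with continuous leading coefficients and bounded lower-order coefficients. Since the $a_{ij}$ are Lipschitz, $A$ can be written in that form.

**Lemma 1.** *The mapping $F\colon Y_r\to L^r(\Omega)$, $F(y)=Ay+\varphi(y)$, is injective and has open range. Its inverse $u\mapsto y_u$ is of class $C^1$, with derivative $(A+\varphi'(y_u))^{-1}$.*

*Proof.* Since $Y_r\subset C(\bar\Omega)$ and $\varphi'$ is uniformly continuous on bounded intervals, $F$ is of class $C^1$, with $F'(y)=A+\varphi'(y)$. Moreover,

$$
F(y_1)-F(y_2)=(A+c)(y_1-y_2),\qquad c=\int_0^1\varphi'\big(y_2+\theta(y_1-y_2)\big)\,d\theta\ge0. \tag{2.2}
$$

By Theorem 1, $F$ is injective and every $F'(y)$ is an isomorphism. The inverse function theorem gives the rest. □

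Let $y_d\in L^2(\Omega)$, $N\ge0$, and $1<\sigma<\infty$. Let $K$ be a convex subset of $L^{\max\{\sigma,r\}}(\Omega)$, let $X\subset\bar\Omega$ be compact, and let $C\subset C(X)^n$ be a convex set with nonempty interior $\mathring C$. Gradients are restricted to $X$ whenever they are regarded as elements of $C(X)^n$. The control problem is

$$
\text{(P)}\quad
\begin{cases}
\text{Minimize } J(u)=\dfrac12\displaystyle\int_\Omega|y_u-y_d|^2\,dx+\dfrac N\sigma\int_\Omega|u|^\sigma\,dx\\[2mm]
u\in K\quad\text{and}\quad\nabla y_u\in C,
\end{cases}
$$

where the minimum is taken over the controls that have a state $y_u$.

**Remark 1.** In fact every $u\in L^r(\Omega)$ has a state, so (P) is exactly the problem of [5]. This is not used below, but it is quickly checked. Aleksandrov's maximum principle [9, Theorem 9.1] gives $\|z\|_\infty\le M\|(A+c)z\|_{L^n(\Omega)}$ for $z\in Y_r$, with $M$ independent of the bounded function $c\ge0$. If $F(y_k)\to u$ in $L^r(\Omega)$, this estimate and (2.2) show that $y_k$ converges uniformly. Then $y_k=A^{-1}(F(y_k)-\varphi(y_k))$ converges in $Y_r$. Hence the range of $F$ is closed as well as open, and it equals $L^r(\Omega)$.

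## 3. The Optimality System

We write $M(X)=C(X)'$ for the space of real regular Borel measures on $X$. For $\boldsymbol\mu\in M(X)^n$, extended by zero to $\bar\Omega$, the restrictions to $\Omega$ and $\Gamma$ are denoted by $\boldsymbol\mu_\Omega$ and $\boldsymbol\mu_\Gamma$. With $\boldsymbol\nu$ the outward unit normal, put

$$
\boldsymbol\nu_A=(a_{ij})\boldsymbol\nu,\qquad
\partial_{\nu_A}z=\nabla z\cdot\boldsymbol\nu_A,\qquad
\boldsymbol\alpha_A=\frac{-\boldsymbol\nu}{\boldsymbol\nu_A\cdot\boldsymbol\nu}.
$$

The fields $\boldsymbol\nu_A$ and $\boldsymbol\alpha_A$ are Lipschitz on $\Gamma$, because $\boldsymbol\nu$ is Lipschitz and $\boldsymbol\nu_A\cdot\boldsymbol\nu\ge\kappa$. For $p\in L^1(\Omega)$, $A^*p$ is the distribution $z\mapsto\int_\Omega pAz\,dx$, $z\in D(\Omega)$. The expression $|u|^{\sigma-2}u$ means zero where $u=0$.

**Theorem 2** (Casas and Fernández). *Under the assumptions of Section 2, let $\bar u$ solve* (P) *and let $\bar y=y_{\bar u}\in Y_r$. There are a number $\bar\lambda\ge0$, a measure $\boldsymbol\mu\in M(X)^n$, and a function $\bar p$, belonging to $L^t(\Omega)$ for every $t<n/(n-1)$, such that*

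$$
\bar\lambda+\|\boldsymbol\mu\|_{M(X)^n}>0, \tag{3.1}
$$

$$
\begin{cases}A\bar y+\varphi(\bar y)=\bar u&\text{in }\Omega,\\ \bar y=0&\text{on }\Gamma,\end{cases} \tag{3.2}
$$

$$
\begin{cases}A^*\bar p+\varphi'(\bar y)\bar p=\bar\lambda(\bar y-y_d)-\operatorname{div}\boldsymbol\mu_\Omega&\text{in }\Omega,\\ \bar p=\boldsymbol\alpha_A\cdot\boldsymbol\mu_\Gamma&\text{on }\Gamma,\end{cases} \tag{3.3}
$$

$$
\int_X(\mathbf z-\nabla\bar y)\cdot d\boldsymbol\mu\le0,\qquad\forall\mathbf z\in C, \tag{3.4}
$$

$$
\int_\Omega\big(\bar p+\bar\lambda N|\bar u|^{\sigma-2}\bar u\big)(u-\bar u)\,dx\ge0,\qquad\forall u\in K. \tag{3.5}
$$

*One can take $\bar\lambda=1$ under the Slater condition*

$$
\exists(u_0,z_0)\in K\times Y_r\colon\qquad Az_0+\varphi'(\bar y)z_0=u_0-\bar u,\qquad\nabla\bar y+\nabla z_0\in\mathring C. \tag{3.6}
$$

System (3.3) has the same meaning as in [5]. The equation holds in the sense of distributions, and the boundary condition holds in $W^{-1/t,t}(\Gamma)$ for every $t\in(1,n/(n-1))$; see Definition 1. The proof is given in Section 5.

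**Remark 2.** In [5] it is also assumed that $K$ and $C$ are closed, that $\varphi(0)=0$, and that a boundedness or coercivity condition holds. The proof does not need these assumptions, and it applies unchanged to local solutions. If $K\subset L^\infty(\Omega)$, the theorem applies with every finite $r$. The exponent must be finite, since bounded data need not give $W^{2,\infty}$ solutions even for the Laplacian.

## 4. The Adjoint State Equation

Let $1<t<n/(n-1)$ and let $s>n$ be the conjugate exponent. The space $W^{1/t,s}(\Gamma)$ consists of the restrictions to $\Gamma$ of the functions in $W^{1,s}(\Omega)\subset C(\bar\Omega)$, with the quotient norm [10, Section 1.5]. It inherits three properties from $W^{1,s}(\Omega)$: it is continuously embedded in $C(\Gamma)$, the restrictions of functions in $C^\infty(R^n)$ are dense in it, and multiplication by a Lipschitz function is bounded on it. In particular, it contains $\partial_{\nu_A}z$ for every $z\in Y_s$, and its dual $W^{-1/t,t}(\Gamma)$ contains $M(\Gamma)$.

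**Definition 1.** Let $p\in L^t(\Omega)$ and $\beta\in W^{-1/t,t}(\Gamma)$. We say that $p=\beta$ on $\Gamma$ if there are finite real Borel measures $m_0$ and $\mathbf m=(m_1,\dots,m_n)$ on the open set $\Omega$ such that

$$
\langle\beta,\partial_{\nu_A}z\rangle=\int_\Omega z\,dm_0+\int_\Omega\nabla z\cdot d\mathbf m-\int_\Omega pAz\,dx,\qquad\forall z\in Y_s. \tag{4.1}
$$

Taking $z\in D(\Omega)$ in (4.1) gives $A^*p=m_0-\operatorname{div}\mathbf m$. Thus $p$ belongs to the space $V^t(\Omega)$ of [5], and (4.1) is the Green formula [5, (4.4)] by which the trace $\gamma(p)$ is defined there. The next lemma shows that $\beta$ is determined by $p$ alone. Consequently, Definition 1 says precisely that $\gamma(p)=\beta$.

We first note that if $z\in C^1(\bar\Omega)$ vanishes on $\Gamma$, then $\nabla z$ is parallel to $\boldsymbol\nu$ there. Taking the scalar product with $\boldsymbol\nu_A$ identifies the factor:

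$$
\nabla z=-(\partial_{\nu_A}z)\,\boldsymbol\alpha_A\qquad\text{on }\Gamma. \tag{4.2}
$$

**Lemma 2.** *A function $p\in L^t(\Omega)$ has at most one boundary value $\beta$, whatever measures are used in* (4.1).

*Proof.* By subtraction, it suffices to show that (4.1) with $p=0$ implies $\beta=0$.

Choose $w\in C^{1,1}(\bar\Omega)$ with $w>0$ in $\Omega$, and with $w=0$ and $\nabla w\ne0$ on $\Gamma$. To construct it, write $\Omega$ near each boundary point as $\{x_n>g(x')\}$ in suitable Cartesian coordinates. Then glue the functions $x_n-g(x')$, and the constant $1$ in the interior, by a smooth partition of unity. On $\Gamma$ the gradients of the local functions are all positive multiples of $-\boldsymbol\nu$, so they cannot cancel.

For $\psi\in C^\infty(R^n)$ and $k\ge1$ put

$$
z_k=\frac{\psi w}{1+kw}\in Y_s,\qquad\text{so that}\qquad
\nabla z_k=\frac{w\,\nabla\psi}{1+kw}+\frac{\psi\,\nabla w}{(1+kw)^2}.
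$$

On $\Gamma$ we have $\partial_{\nu_A}z_k=\psi\,\partial_{\nu_A}w$ for every $k$. In $\Omega$, both $z_k$ and $\nabla z_k$ are uniformly bounded and tend to zero at every point. Dominated convergence in (4.1) therefore gives

$$
\langle\beta,\psi\,\partial_{\nu_A}w\rangle=0 .
$$

The Lipschitz function $\partial_{\nu_A}w$ has no zero on $\Gamma$, by (4.2), so multiplication by it is an automorphism of $W^{1/t,s}(\Gamma)$. Hence the products $\psi\,\partial_{\nu_A}w$ are dense in that space, and $\beta=0$. □

**Lemma 3.** *Let $0\le c\in L^\infty(\Omega)$, $f\in L^1(\Omega)$, and $\boldsymbol\mu\in M(X)^n$. There is a function $p$, belonging to $L^t(\Omega)$ for every $t<n/(n-1)$, such that*

$$
\int_\Omega p(Az+cz)\,dx=\int_\Omega fz\,dx+\int_X\nabla z\cdot d\boldsymbol\mu,\qquad\forall z\in Y_s,\quad\forall s\in(n,\infty). \tag{4.3}
$$

*It satisfies $A^*p+cp=f-\operatorname{div}\boldsymbol\mu_\Omega$ in $\Omega$ and $p=\boldsymbol\alpha_A\cdot\boldsymbol\mu_\Gamma$ on $\Gamma$.*

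*Proof.* Fix $s\in(n,\infty)$. By Theorem 1 and the embedding $Y_s\subset C^1(\bar\Omega)$, the right-hand side of (4.3) is a bounded linear functional of $Az+cz\in L^s(\Omega)$. It is therefore represented by some $p\in L^{s/(s-1)}(\Omega)$. If $s_1<s_2$, then $Y_{s_2}\subset Y_{s_1}$, so the two representatives have the same integral against every element of $L^{s_2}(\Omega)$. Thus $p$ does not depend on $s$.

Now split $\boldsymbol\mu=\boldsymbol\mu_\Omega+\boldsymbol\mu_\Gamma$ and use (4.2). Identity (4.3) becomes

$$
\int_\Gamma\partial_{\nu_A}z\;\boldsymbol\alpha_A\cdot d\boldsymbol\mu_\Gamma
=\int_\Omega z(f-cp)\,dx+\int_\Omega\nabla z\cdot d\boldsymbol\mu_\Omega-\int_\Omega pAz\,dx .
$$

This is (4.1) with $\beta=\boldsymbol\alpha_A\cdot\boldsymbol\mu_\Gamma$, $m_0=(f-cp)\,dx$, and $\mathbf m=\boldsymbol\mu_\Omega$. It gives both the equation and the boundary condition. □

## 5. Proof of Theorem 2

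Equation (3.2) is the definition of $\bar y$. For $u\in K$ put

$$
z_u=(A+\varphi'(\bar y))^{-1}(u-\bar u)\in Y_r,
$$

$$
\ell(u)=\int_\Omega(\bar y-y_d)z_u\,dx+N\int_\Omega|\bar u|^{\sigma-2}\bar u\,(u-\bar u)\,dx .
$$

Both are affine in $u$. Hence the set

$$
\mathcal O=\big\{\big(\ell(u)+\theta,\ \nabla\bar y+\nabla z_u-\mathbf z\big)\colon\ u\in K,\ \theta>0,\ \mathbf z\in\mathring C\big\}\subset R\times C(X)^n
$$

is the sum of a nonempty convex set and the open convex set $(0,\infty)\times(-\mathring C)$. It is therefore nonempty, open, and convex.

*Step 1: $\mathcal O$ does not contain the origin.* Otherwise some $u\in K$ satisfies $\ell(u)<0$ and $\nabla\bar y+\nabla z_u\in\mathring C$. By Lemma 1, for small $\rho>0$ the control $u_\rho=\bar u+\rho(u-\bar u)\in K$ has a state

$$
y_\rho=\bar y+\rho(z_u+e_\rho),\qquad e_\rho\to0\ \text{ in }C^1(\bar\Omega)\ \text{ as }\rho\to0 .
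$$

For small $\rho$ we have $\nabla\bar y+\nabla z_u+\nabla e_\rho\in C$. By convexity,

$$
\nabla y_\rho=(1-\rho)\nabla\bar y+\rho(\nabla\bar y+\nabla z_u+\nabla e_\rho)\in C,
$$

so $u_\rho$ is feasible. On the other hand, $(J(u_\rho)-J(\bar u))/\rho\to\ell(u)<0$. For the control term this limit follows from dominated convergence, since

$$
\frac{\big||u_\rho|^\sigma-|\bar u|^\sigma\big|}{\sigma\rho}\le(|u|+|\bar u|)^\sigma\in L^1(\Omega).
$$

This contradicts the optimality of $\bar u$.

*Step 2: The multipliers.* By the Hahn–Banach theorem [3, Lemma 1.3], some continuous linear functional is strictly positive on the open convex set $\mathcal O$. In other words, there is $(\bar\lambda,\boldsymbol\mu)\in R\times M(X)^n$ such that

$$
\bar\lambda(\ell(u)+\theta)+\int_X(\nabla\bar y+\nabla z_u-\mathbf z)\cdot d\boldsymbol\mu>0,
\qquad\forall u\in K,\ \theta>0,\ \mathbf z\in\mathring C. \tag{5.1}
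$$

Letting $\theta\to\infty$ gives $\bar\lambda\ge0$, and the strict inequality gives (3.1). If (3.6) holds, the choice $u=u_0$, $\mathbf z=\nabla\bar y+\nabla z_0$ makes the integral vanish. Then $\bar\lambda\ne0$, and we normalize $(\bar\lambda,\boldsymbol\mu)$ so that $\bar\lambda=1$.

*Step 3: The adjoint state and the two inequalities.* Let $\bar p$ be given by Lemma 3 with $c=\varphi'(\bar y)$ and $f=\bar\lambda(\bar y-y_d)$. It has the stated integrability and satisfies (3.3). Taking $z=z_u\in Y_r$ in (4.3), we get

$$
\int_\Omega\bar p\,(u-\bar u)\,dx=\bar\lambda\int_\Omega(\bar y-y_d)z_u\,dx+\int_X\nabla z_u\cdot d\boldsymbol\mu .
$$

Insert this in (5.1) and let $\theta\to0$. Since $\mathring C$ is dense in the convex set $C$, we obtain

$$
\int_\Omega\big(\bar p+\bar\lambda N|\bar u|^{\sigma-2}\bar u\big)(u-\bar u)\,dx\ \ge\ \int_X(\mathbf z-\nabla\bar y)\cdot d\boldsymbol\mu,
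\qquad\forall u\in K,\quad\forall\mathbf z\in C .
$$

The choice $u=\bar u$ gives (3.4), and the choice $\mathbf z=\nabla\bar y$ gives (3.5). □
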